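# Merge Conflict: Reordering Hidden Units Can Make Weight Matching Superpolynomially Slow on Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight matching, the coordinate method at the center of Git Re-Basin, usually aligns two neural networks within minutes, but its authors prove only that it terminates. We show that this guarantee cannot be improved to a polynomial bound that holds for all orderings of the hidden units, even on typical weights. Take two independent multi-layer perceptrons with a fixed number $H\ge2$ of hidden layers of width $n$, fixed input and output dimensions, and standard Gaussian weights. With probability tending to one, the units of one network can be listed so that weight matching, in exact arithmetic, needs at least $2^{n^{1/30}/4}$ passes, in whatever order it visits the layers. The alignment it then returns is a constant factor below optimal. The same holds for tanh networks after a fixed number of small SGD steps on the cross-entropy loss, in the neural tangent parametrization. The cause is a form of universality: the ordering alone can make weight matching simulate any prescribed small threshold system.

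## 1 Introduction

We examine the running time of the weight matching algorithm of Ainsworth et al. (2023). It sweeps over the hidden layers and solves one linear assignment problem (LAP) for each, until nothing improves. Their Lemma 2 says that this process stops, and their experiments show it stopping quickly. Three questions follow.

1. Can termination be strengthened to a polynomial bound on the number of passes?
2. If not, does a slow run require carefully designed weights?
3. The order in which a model's units are stored has no effect on the function it computes. How much can that order affect the cost of merging?

Classical work on local search suggests that the answer to the first question is no. Experience with smoothed analysis suggests that the answer to the second is yes. For example, single-vertex local search for max-cut on a complete graph with continuous random weights finishes in polynomial time from *every* starting point (Angel et al., 2017). Weight matching behaves differently.

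**Theorem (informal).** *For almost every pair of wide Gaussian networks with at least two hidden layers, some ordering of the units forces weight matching to make $2^{n^{\Omega(1)}}$ passes.*

No weight is planted, removed or modified. The ordering does depend on the weights, and we make no claim about a uniformly random ordering.

**Contributions.**

1. **Simulation on random weights.** By reordering units, we make weight matching follow the run of any prescribed threshold system with up to $n^{1/30}$ variables per side and at most exponentially large coefficients (Theorem 1).
2. **Lower bounds.** We deduce a stretched-exponential bound on the number of passes, for runs that end a constant factor below the optimum. Stopping once a pass gains less than $\tau$ can still take $\Omega(\tau^{-1/8})$ passes, for $\tau$ down to a stretched-exponentially small value (Theorem 2).
3. **Trained networks.** The bounds survive a fixed number of small SGD steps in the neural tangent parametrization, for bounded smooth activations and losses such as cross-entropy (Theorem 3).

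## 2 Background

Consider two multi-layer perceptrons (MLPs) $\Theta_A,\Theta_B$, each with $H$ hidden layers of width $n$. For $1\le\ell<H$, let $A_\ell(i,j)$ and $B_\ell(i,j)$ be their weights from unit $i$ of hidden layer $\ell$ to unit $j$ of hidden layer $\ell+1$.

A *state* is a tuple $s=(s_1,\dots,s_H)$ of permutations of $[n]$. Put $B^s_\ell(i,j)=B_\ell(s_\ell(i),s_{\ell+1}(j))$. Weight matching seeks to maximize the inner product of $\Theta_A$ with the permuted $\Theta_B$, which is

$$F(s)=\langle A,B^s\rangle+\sum_{\ell=1}^H\sum_{i=1}^n U_\ell(i,s_\ell(i)),\qquad \langle A,B^s\rangle=\sum_{\ell<H}\langle A_\ell,B^s_\ell\rangle_F .$$

The matrices $U_\ell$ collect the contributions of input weights, output weights and biases.

**Definition 2.1 (Weight matching; Ainsworth et al., 2023, Algorithm 1).** Start at the identity state. An *update* of layer $\ell$ replaces $s_\ell$ by a maximizer of $F$ with the other layers held fixed. A *pass* updates every layer once, in some order. The algorithm stops after a pass with no improvement.

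Reordering the units of $\Theta_B$ is equivalent to starting from another state. When $H=1$, a single update solves the problem, so we fix $H\ge2$. "With high probability" (w.h.p.) refers to $n\to\infty$.

**Definition 2.2 (Gaussian pair).** The networks form a *Gaussian pair* if the entries of $A$ and $B$ are independent $N(0,1)$ variables, $U$ is independent of $(A,B)$, and w.h.p. all entries of $U$ have magnitude at most $\sqrt n$.

After a common rescaling of the weights, and with fixed output dimension, this covers three standard initializations:

- the neural tangent parametrization (Jacot et al., 2018), with fixed input dimension;
- Gaussian Glorot initialization, with fixed input dimension;
- Gaussian fan-in initialization, with input dimension at least $9n\log n$.

Throughout, we write

$$k=\lfloor n^{1/30}\rfloor,\qquad r=k^6,\qquad m=kr,\qquad \nu=\sqrt{n\log n},\qquad \omega=\cos\frac{\pi}{H+1}.$$

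## 3 Programming Weight Matching

We first describe the programs to be run. We then run them on designed weights and on random ones. Proofs are in the Appendix.

### 3.1 Threshold Systems

**Definition 3.1 (Threshold system).** A *threshold system* consists of a starting vector $x^0$ and a function

$$E(x,y)=a\cdot x+b\cdot y+x^\top Jy$$

of two $0/1$ vectors, where $a,b$ have odd integer entries and $J$ has even integer entries. Its *size* is the larger of the two dimensions. Its *weight* $S$ is the sum of the magnitudes of its coefficients. Its *run* is

$$y^t=\arg\max_y E(x^t,y),\qquad x^{t+1}=\arg\max_x E(x,y^t),$$

and its *length* is the first $t$ with $x^{t+1}=x^t$.

The *field* of a variable is the partial derivative of $E$ in that variable. Fields are odd integers, so best responses are unique.

Exponentially long runs of symmetric threshold networks go back to Goles and Olivos (1981). We prove the version we need.

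**Lemma 1.** *For every $j\ge0$ there is a threshold system of size at most $3j+1$, weight at most $2\cdot256^j$, and length at least $2^j$.*

### 3.2 Designed Weights

If we may choose the weights, a pair of units can store one bit.

**Proposition 1.** *For even $n$, there are two MLPs with two hidden layers, all dimensions equal to $n$, and $O(n)$-bit integer weights, on which weight matching needs at least $2^{\lfloor (n-2)/6\rfloor}$ passes.*

This construction relies on exponentially precise relations among the weights. Our main result is that Gaussian weights already contain such relations.

### 3.3 Random Weights

**Theorem 1 (Simulation).** *Fix $H\ge2$ and $\epsilon>0$. For each $n$, fix a threshold system of size at most $k$ and weight $S\le8^k$. For a Gaussian pair, w.h.p. there are distinct states $s_{xy}$, one for each $(x,y)$, with the following properties.*

1. *At $s_{xy}$, every update has a unique outcome. Updating layer 1 replaces $x$ by the best response to $y$. Updating layer 2 replaces $y$ by the best response to $x$. All other updates leave the state unchanged.*
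2. *Each of these updates that changes the state increases $F$ by at least $1/(2S)$.*
3. *$F(s_{xy})\le(\sqrt\omega+\epsilon)\max_sF(s)$.*

Each bit is stored in a block of $r$ units that moves between two matchings. The choice of those matchings sets the couplings $J$. Nearly all other units are used to set $a$ and $b$, and to confine each block to its two matchings.

The difficulty is that every LAP is free to rematch those other units too. We therefore need many essentially different states in which they prefer to stay where they are, by a wide margin. Apart from $U$, the LAP for layer $\ell$ at state $s$ has the matrix

$$C_\ell(A,B^s)=A_\ell(B^s_\ell)^\top+A_{\ell-1}^\top B^s_{\ell-1},$$

where nonexistent terms are omitted. Fix $h$ with $\sqrt2<h<\sqrt{2/\omega}$, and put $\chi=(h-\sqrt2)/4$. Note that $h<2$.

**Definition 3.2 (Rigid and separated states).** A state $s$ is *rigid* for $(A,B)$ if:

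- (a) all entries of every $C_\ell=C_\ell(A,B^s)$ have magnitude at most $12\nu$;
- (b) $\sum_i\big(C_\ell(i,p(i))-C_\ell(i,i)\big)\le-\chi\nu\,|\{i:p(i)\ne i\}|$ for every $\ell$ and every permutation $p$;
- (c) $|\langle A,B^s\rangle-(H-1)hn\nu|\le n^{3/2}$.

States $s,t$ are *separated* if, for every $\ell$, all entries of $B^s_\ell(B^t_\ell)^\top$ and $(B^s_\ell)^\top B^t_\ell$ have magnitude at most $n^{3/4}$.

**Lemma 2.** *For independent standard Gaussian $A,B$, w.h.p. there are an array $A'$ with $\|A-A'\|_F\le\log^2n$ and at least $\exp(n^{1/3})$ pairwise separated states that are rigid for $(A',B)$.*

Separated states give nearly independent attempts at producing the desired coefficients. The next lemma shows that one attempt succeeds. All of its parameters may depend on $n$.

**Lemma 3.** *Let $\xi_1,\dots,\xi_M\in\mathbb R^D$ be jointly Gaussian and centered. Suppose that for $i\ne j$ the covariance of $(\xi_i,\xi_j)$ is within $\delta$ of the identity in operator norm. Let $R\ge1$, $0<\zeta\le1$, $z_i\in[-R,R]^D$ and $\mathcal E_i=\{\|\xi_i-z_i\|_\infty\le\zeta\}$. Assume that*

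$$\delta DR^2\to0\qquad\text{and}\qquad D\big(R^2+\log(1/\zeta)\big)=o(\log M).$$

*If events $\mathcal E_i'\subseteq\mathcal E_i$ satisfy $\min_i\Pr(\mathcal E_i'\mid\mathcal E_i)\to1$, then w.h.p. some $\mathcal E_i'$ occurs.*

## 4 A Counterexample to Fast Termination

### 4.1 At Initialization

**Theorem 2.** *Fix $H\ge2$ and $\epsilon>0$. For a Gaussian pair, each of the following holds w.h.p., simultaneously for all choices of the layer order within the passes.*

1. *For some ordering of the units of $\Theta_B$, weight matching makes at least $2^{n^{1/30}/4}$ passes and returns a state of value at most $(\sqrt\omega+\epsilon)\max F$.*
2. *Let $\tau=\tau(n)\in[4^{-k},1/4]$ be prescribed. For some ordering, the variant that stops as soon as a pass gains less than $\tau$ makes at least $\frac12(4\tau)^{-1/8}$ passes.*

The ratio $\sqrt\omega$ is about $0.71$ for two hidden layers and $0.84$ for three. The straight-through estimator of Ainsworth et al. (2023) begins by running weight matching on the same pair, so it inherits the time bound.

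### 4.2 After Training

Consider the neural tangent parametrization

$$z_1=W_1x,\qquad z_\ell=n^{-1/2}W_\ell\,\sigma(z_{\ell-1})\quad(2\le\ell\le H+1),$$

with output $z_{H+1}$, fixed input and output dimensions, and a fixed finite dataset. Assume that $\sigma\in C^2$ and that $\sigma,\sigma',\sigma''$ are bounded. Assume also that the loss is $C^2$ in the output, with bounded gradient and Hessian. Tanh with cross-entropy is an example.

Initialize both networks independently with $N(0,1)$ weights. Train each by SGD for a fixed number of steps of size $\alpha$, with minibatches chosen independently of the weights.

**Lemma 4.** *There is $\alpha_0>0$, independent of $n$, such that the following holds for $0<\alpha\le\alpha_0$. Every measurable property that holds w.h.p. for the initial pair also holds w.h.p. for the trained pair.*

The conclusions of Theorems 1 and 2 are properties of the weights alone, so we obtain the following.

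**Theorem 3.** *Under the assumptions of this subsection, with $\alpha\le\alpha_0$, the conclusions of Theorems 1 and 2 hold for the trained networks.*

## 5 Related Work

**Weight matching.** Ainsworth et al. (2023) introduced the algorithm, proved termination, and showed that maximizing its objective is NP-hard. Hardness of the global problem does not bound the time needed to reach a fixed point. Sokol et al. (2017) studied the corresponding alternating algorithm for bilinear assignment experimentally. Horioka et al. (2026) gave a width-three example in which weight matching reaches a spurious local optimum. Ferbach et al. (2024) and Ito et al. (2025) studied when alignment yields linear mode connectivity. We know of no earlier superpolynomial lower bound for weight matching.

**Local search.** Exponential runs on designed instances are classical (Goles and Olivos, 1981; Schäffer and Yannakakis, 1991). Lemma 1 and Proposition 1 belong to that tradition.

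The closest work is by Michel and Scott (2024). They construct a sparse graph on which, with random edge weights and a random initial cut, *some* execution of 3-FLIP has length $2^{\Omega(\sqrt n)}$. We borrow their idea of using inactive variables to tune gains with exponential precision, which they implement through the subset-sum results of Lueker (1998). Their graph is designed, and their execution needs a favorable pivot rule. They leave dense graphs and greedy pivoting open for 3-FLIP. Our algorithm is different and our starting point is chosen, but our instance is dense and entirely random, and every move is forced.

**Probabilistic tools.** Second moments over permutations appear in graph correlation testing (Wu et al., 2023). Local optima with a margin have been studied in spin glasses and random graphs (Dandi et al., 2023; Minzer et al., 2023). Amplifying a weak second moment bound by concentration follows Frieze (1990). Lemma 4 uses the finite-dimensional form of the Gaussian change of variables of Ramer (1974).

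## 6 Discussion and Future Work

Generic Gaussian weights do not suffice to make weight matching fast. Indeed, no condition that is invariant under reordering units, and that Gaussian pairs satisfy with probability bounded away from zero, can imply a polynomial bound on the number of passes. An explanation of fast convergence on these networks has to use the starting point.

The natural next question is whether a uniformly random ordering gives a polynomial bound. We also leave open the true exponent, since we have not optimized the constant $1/30$.

## A Appendix

### A.1 Known Limitations

1. The slow orderings are shown to exist. We give no efficient way to find them.
2. The bounds are asymptotic and concern exact arithmetic. If all weights are multiples of $2^{-b}$, the number of passes is at most $1+4^b(\max F-\min F)$.
3. We do not cover fan-in scaling with fixed input dimension, long training, or matching a network to a copy of itself.
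4. The approximation ratio concerns the matching objective, not the loss barrier.

### A.2 Conventions and Tools

Constants $c,C>0$ may depend on $H$ and $h$ and may change between occurrences. We write $\gamma$ for standard Gaussian measure, and $\operatorname{agr}(p,p')$ for the number of points at which two maps agree. We use four published facts.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). For $g\sim\gamma$,
$$\Pr(|g^\top Mg-\operatorname{tr}M|>t)\le2\exp\big(-c\min(t^2/\|M\|_F^2,\ t/\|M\|_{op})\big).$$
- **Spherical concentration** (Ledoux, 2001). A 2-Lipschitz function $\phi$ of a uniform unit vector in $\mathbb R^d$ satisfies $\mathbb E e^{\lambda|\phi-\mathbb E\phi|}\le2e^{C\lambda^2/d}$.
- **Gaussian enlargement** (Ledoux, 2001). For measurable $\mathcal A$, we have $\gamma(\mathcal A)\,\gamma\{g:\operatorname{dist}(g,\mathcal A)\ge t\}\le e^{-t^2/4}$.
- **Motzkin–Straus** (1965). A graph with nonnegative vertex weights $w$, not all zero, has an independent set of size at least $(\sum_s w_s)^2/\sum_{s\simeq t}w_sw_t$. The last sum is over ordered pairs that are equal or adjacent.

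Call $B$ *regular* if:

- **(R1)** all its entries have magnitude at most $3\sqrt{\log n}$;
- **(R2)** all entries of $B_\ell B_\ell^\top-nI$ and $B_\ell^\top B_\ell-nI$ have magnitude at most $n^{2/3}$;
- **(R3)** for all injections $p,q,p',q':[r]\to[n]$,
$$\Big|\sum_{i,j\le r}B_1(p(i),q(j))B_1(p'(i),q'(j))-\operatorname{agr}(p,p')\operatorname{agr}(q,q')\Big|\le Cr^{3/2}\sqrt{\log n}.$$

The array $B$ is regular w.h.p. Properties (R1) and (R2) follow from Gaussian tails, Hanson–Wright and union bounds. The quadratic form in (R3) has operator norm $1$, Frobenius norm $r$ and the displayed product as its trace. For large $C$, Hanson–Wright therefore permits a union bound over the at most $n^{4r}$ choices.

### A.3 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* For $j=0$, take $E=x+y$ and $x^0=0$.

Now take a system of length $T\ge1$ and weight $S$, and put $x^*=x^T$. The vectors $x^0,\dots,x^T$ are distinct, because $E(x^t,y^t)$ depends only on $x^t$ and strictly increases. With $S_u=|a_u|+\sum_v|J_{uv}|$, define

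$$D_*(x)=\sum_u|x_u-x^*_u|\le S,\qquad D_0(x)=\sum_u(S_u+2)|x_u-x_u^0|\le3S.$$

Both are affine on binary vectors. Add variables $w_1,w_3,w_5$ to the $y$ side and $w_2,w_4$ to the $x$ side, the latter starting at $0$. With $K=8S+1$, set

$$E'=E+w_1-2(w_1-w_5)D_*-2(w_3-w_5)D_0+K\sum_{i=2}^5w_i(2w_{i-1}-1).$$

The parity conditions hold, and the weight is at most $129S+13\le256S$. The fields of $w_1,\dots,w_5$ are

$$\begin{gathered}1-2D_*+2Kw_2,\qquad K(2w_1-1)+2Kw_3,\qquad -2D_0+K(2w_2-1)+2Kw_4,\\ K(2w_3-1)+2Kw_5,\qquad 2D_*+2D_0+K(2w_4-1).\end{gathered}$$

Since $K>2D_*+2D_0$, all five variables stay at $0$ until the old run reaches $x^*$. They then switch on in order, in five consecutive half-steps, and stay on.

In the half-step that switches on $w_4$, the term $-2D_0$ dominates every old $x$ field and resets those variables to $x^0$. The next half-step restores $y^0$ and switches on $w_5$, which cancels the $D_*$ and $D_0$ terms. The old run then repeats, so the new length is $2T+2$. ∎

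**From runs to passes.** Suppose states $s_{xy}$ have property 1 of Theorem 1, and start at $s_{x^0y^0}$. At every moment, one side is a best response to the other. The only update that can change the state is therefore the next half-step of the run. Every pass makes progress until the run ends, and each pass updates layer 1 once. A run of length $T$ thus requires at least $T$ passes, for all layer orders.

*Proof of Proposition 1.* Take $j=\lfloor(n-2)/6\rfloor$ in Lemma 1. Pad both sides to dimension $n/2$ with isolated variables that have coefficient $-1$ and start at $0$.

Put $A_1(2u,2v)=J_{uv}$ and $B_1(2u-1,2v-1)=1$, with all other entries zero. Put $U_1(2u,2u-1)=a_u$ and $U_2(2v,2v-1)=b_v$. Set $U_\ell(i,i')=-3S$ when $i,i'$ lie in different pairs $\{2u-1,2u\}$, where $S$ is the padded weight, and set the remaining entries to zero. Any $U_1,U_2$ can be realized by making the outer weight matrices of $\Theta_A$ the identity.

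Apart from the penalties $-3S$, the objective lies in $[-S,S]$. So an update from a pair-preserving state is again pair-preserving. On such states $F=E(x,y)$, where $x$ and $y$ record which pairs are swapped. Order the units of $\Theta_B$ so that the algorithm starts at $(x^0,y^0)$. ∎

### A.4 Proof of Lemma 2

Choose a constant $\kappa\ge4/\chi^2$ so large that

$$\theta=\frac{2\kappa}{1+2\kappa}\qquad\text{satisfies}\qquad\beta:=\frac{h^2\omega}{2\sqrt\theta}<1.$$

**Step 1: a tilted law.** Let $X$ be an $n\times n$ matrix with no zero row or column, and put $u=X/\|X\|_F$. In $\mathbb R^{n\times n}$, let $\Pi^{row}$ be the orthogonal projection onto the span of the $n$ matrices obtained by keeping one row of $X$ and zeroing the others. Define $\Pi^{col}$ likewise, and put $Q=\kappa(\Pi^{row}+\Pi^{col})$. Then $Qu=2\kappa u$ and

$$2\kappa\,uu^\top\preceq Q\preceq2\kappa I.$$

With $\lambda=h\nu/\theta$, let $w_X$ be the probability density relative to $\gamma$ that is proportional to

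$$V\mapsto\exp\big(-\tfrac12\langle V-\lambda u,\,Q(V-\lambda u)\rangle\big).$$

Under this law $V=h\nu u+N$, where $N$ is centered Gaussian with covariance $(I+Q)^{-1}$. For a state $s$, put $w_s(A)=\prod_\ell w_{B_\ell^s}(A_\ell)$.

We claim that under the law $w_s\,d\gamma$, the state $s$ is rigid with probability $1-o(1)$, uniformly in $s$ and in regular $B$.

Take $X=B^s_\ell$. By (R2), the matrix $h\nu uX^\top$ has diagonal entries $(h+o(1))\nu$ and off-diagonal entries $o(\nu)$. The noise $NX^\top$ satisfies three bounds w.h.p.

- Every entry has variance at most $(1+o(1))n$, so all entries have magnitude at most $3\nu$.
- Since $(I+Q)^{-1}\preceq(I+\kappa\Pi^{row})^{-1}$, diagonal entries have variance at most $(1+o(1))n/(1+\kappa)$. All of them therefore have magnitude at most $\chi\nu$.
- If $p$ moves $j$ points, then $\sum_{i:p(i)\ne i}(NX^\top)(i,p(i))$ has variance at most $(1+o(1))jn$. It exceeds $(\sqrt2+\chi)j\nu$ with probability at most $n^{-(1+c)j}$. There are at most $n^j$ such $p$, so w.h.p. this happens for no $p$ and no $j\ge2$.

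Hence $VX^\top$ has entries of magnitude at most $6\nu$, and every permutation loses at least $(h-\sqrt2-2\chi-o(1))\nu\ge\chi\nu$ per moved point. The same holds for $V^\top X$. Adding the two matrices gives (a) and (b). Finally, $\langle V,X\rangle$ has mean $hn\nu(1+O(n^{-1/3}))$ and variance $O(n^2)$, which gives (c).

**Step 2: two tilts.** Let $X,X'$ have associated $u,Q$ and $u',Q'$. Put $q=\langle u,u'\rangle$ and $\psi(q)=q/(1+\theta q)$. We show that

$$\int w_Xw_{X'}\,d\gamma\le\exp\big(h^2\nu^2\psi(q)+C\operatorname{tr}(QQ')\big).\tag{1}$$

The unnormalized version of $w_X$ has integral $\det(I+Q)^{-1/2}e^{-\theta\lambda^2/2}$. The product of the two unnormalized densities has integral $\det(I+Q+Q')^{-1/2}e^{-\mu/2}$, where

$$\begin{aligned}\mu&=\min_V\ \|V\|_F^2+\langle V-\lambda u,Q(V-\lambda u)\rangle+\langle V-\lambda u',Q'(V-\lambda u')\rangle\\&\ge\min_V\ \|V\|_F^2+2\kappa(\langle V,u\rangle-\lambda)^2+2\kappa(\langle V,u'\rangle-\lambda)^2=\frac{2\theta\lambda^2}{1+\theta q}.\end{aligned}$$

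The exponential factors therefore contribute at most $\exp(\theta^2\lambda^2\psi(q))=\exp(h^2\nu^2\psi(q))$.

For the determinants, put $\tilde Q=Q(I+Q)^{-1}$ and define $\tilde Q'$ likewise. Then

$$\det(I+Q+Q')=\det(I+Q)\det(I+Q')\det(I-\tilde Q\tilde Q').$$

The eigenvalues of $\tilde Q\tilde Q'$ lie in $[0,\theta^2]$. Also $0\preceq\tilde Q\preceq Q$, and likewise for $Q'$. Hence $-\log\det(I-\tilde Q\tilde Q')\le\operatorname{tr}(QQ')/(1-\theta^2)$, which proves (1).

**Step 3: averaging over $B$.** Fix states $s,t$. Put $f_\ell=\operatorname{agr}(s_\ell,t_\ell)$ and $f=\sum_\ell f_\ell$, and apply (1) to $X=B^s_\ell$ and $X'=B_\ell^t$.

Their overlap $q_\ell$ is a 2-Lipschitz function of the uniform unit vector $B_\ell/\|B_\ell\|_F$, with mean $\bar q_\ell=f_\ell f_{\ell+1}/n^2$. Concavity of $\psi$ gives $\psi(q_\ell)\le\psi(\bar q_\ell)+|q_\ell-\bar q_\ell|$.

Next expand $\operatorname{tr}(QQ')/\kappa^2$ into four traces of products of projections. A row–column trace is

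$$\sum_{i,j}\frac{X(i,j)^2X'(i,j)^2}{\|X(i,\cdot)\|^2\,\|X'(\cdot,j)\|^2},$$

which is $O(\log^2n)$ for regular $B$. The row–row trace is the sum over $i$ of the squared cosine between row $i$ of $X$ and row $i$ of $X'$. Indices with $s_\ell(i)=t_\ell(i)$ contribute at most $f_\ell$.

For the other indices, the pairs $\{s_\ell(i),t_\ell(i)\}$ form a multigraph of maximum degree two, which splits into three matchings. Within a matching, the squared cosines are independent, lie in $[0,1]$ and have mean $1/n$. Every fixed exponential moment of their sum is therefore $O(1)$. Columns are treated in the same way.

It follows that, for regular $B$,

$$\mathbb E_A[w_sw_t]\le\exp\Big(O(\log^2n)+Cf+h^2\nu^2\sum_\ell\psi(\bar q_\ell)+\Xi_{st}\Big).\tag{2}$$

Here $\Xi_{st}$ is the sum of the terms $h^2\nu^2|q_\ell-\bar q_\ell|$ and constant multiples of the $O(1)$ matching sums. Spherical concentration and Hölder's inequality give

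$$\mathbb E_B\,e^{2\Xi_{st}}\le e^{O(\nu^4/n^2)}=e^{O(\log^2n)}.\tag{3}$$

**Step 4: averaging over states.** For independent uniform $s,t$, we have $\Pr(f=j)\le\mathbb E\binom fj\le H^j/j!$. We bound the sum in (2) in two ways.

First, $\psi(q)\le q$ and $\sum_\ell f_\ell f_{\ell+1}\le f^2/4$. Second, $\psi(q)\le\sqrt q/(2\sqrt\theta)$ for $q\ge0$, and $\sum_\ell\sqrt{f_\ell f_{\ell+1}}\le\omega f$, because the path on $H$ vertices has top adjacency eigenvalue $2\omega$. Hence

$$h^2\nu^2\sum_\ell\psi(\bar q_\ell)\le\min\Big(\frac{f^2\log n}{n},\ \beta f\log n\Big).$$

Use the first bound for $j\le n/\log n$ and the second for larger $j$. The quantity

$$\mathbb E_{s,t}\Big[\mathbf 1_{f=j}\exp\Big(Cf+h^2\nu^2\sum_\ell\psi(\bar q_\ell)\Big)\Big]\tag{4}$$

is then at most $(C/j)^j$ and $(Cn^\beta/j)^j$, respectively. Since $\beta<1$, it is at most $Ce^{-j}$ for every $j\ge0$.

Define

$$Z=\mathbb E_s\big[w_s\mathbf 1_{s\text{ rigid}}\big],\qquad Y=\mathbb E_{s,t}\big[w_sw_t\mathbf 1_{s,t\text{ not separated}}\big].$$

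By (2)–(4), $\mathbb E[Z^2;B\text{ regular}]\le e^{O(\log^2n)}$.

If $f\le\sqrt n$, each entry in the definition of separation is a quadratic form in $B$ with trace at most $\sqrt n$, Frobenius norm $\sqrt n$ and operator norm $1$. By Hanson–Wright, $s$ and $t$ then fail to be separated with probability at most $e^{-c\sqrt n}$. Apply Cauchy–Schwarz and (3) to these pairs, and use the bound on (4) for $f>\sqrt n$. This gives $\mathbb E[Y;B\text{ regular}]\le e^{-c\sqrt n}$.

**Step 5: amplification.** By Step 1 and Markov's inequality, w.h.p. $B$ is regular and satisfies

$$\mathbb E_AZ\ge\tfrac12,\qquad\mathbb E_AZ^2\le e^{C\log^2n},\qquad\mathbb E_AY\le e^{-c\sqrt n}.$$

Fix such a $B$. By the Paley–Zygmund and Markov inequalities, the set $\mathcal A$ of arrays with $Z\ge1/4$ and $Y\le e^{-c\sqrt n/2}$ has Gaussian measure at least $e^{-O(\log^2n)}$.

By (R2), no state is separated from itself. Apply Motzkin–Straus to the rigid states, joining those that are not separated. Every array in $\mathcal A$ then has at least $Z^2/Y\ge\exp(n^{1/3})$ pairwise separated rigid states. By Gaussian enlargement, $A$ is w.h.p. at distance less than $\log^2n$ from $\mathcal A$. ∎

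### A.5 Proof of Lemma 3

Let $\pi_i$ be the standard Gaussian measure of the box defining $\mathcal E_i$. Then

$$\pi_i\ge\big(2\zeta e^{-2R^2}/\sqrt{2\pi}\big)^D=M^{-o(1)},$$

so $\Sigma=\sum_i\pi_i\to\infty$.

On $[-2R,2R]^{2D}$, the density of $(\xi_i,\xi_j)$ is the standard Gaussian density times $e^{O(\delta DR^2)}=1+o(1)$. The same holds for each $\xi_i$ on $[-2R,2R]^D$. Thus $N=\sum_i\mathbf 1_{\mathcal E'_i}$ satisfies

$$\mathbb EN=(1+o(1))\Sigma,\qquad\mathbb EN^2\le\mathbb EN+(1+o(1))\Sigma^2.$$

Therefore $\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\to1$. ∎

### A.6 Proof of Theorem 1

Pad both sides of the system to dimension $k$ with isolated variables of coefficient $-1$, whose best response is always $0$. Keep the original value of $S$, so that all coefficients of $E/S$ have magnitude at most $1$. Choose $h,h'\in(\sqrt2,\sqrt{2/\omega})$ with $h/h'<\sqrt\omega+\epsilon$.

**Step 0: reserving randomness.** Let $A^\circ$ and $G$ be standard Gaussian arrays, independent of each other and of $(B,U)$. Put $\eta=1/\log n$. Call the entries $[m]\times[m]$ of the first matrix the *corner*, and split $G=G^{in}+G^{out}$ into its parts on and off the corner. We realize $A$ as

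$$A=G\ \text{ on the corner},\qquad A=\sqrt{1-\eta^2}\,A^\circ+\eta G\ \text{ elsewhere}.$$

Condition on $A^\circ,B,U$. W.h.p. $B$ is regular, $U$ obeys its bound, and the entries of $A^\circ$ have magnitude at most $3\sqrt{\log n}$. Also w.h.p., Lemma 2 applied to $(A^\circ,B)$ supplies an array $A'$ and a family $\mathcal F$ of states.

Call a unit *heavy* if the entries of $A^\circ-A'$ incident to it have Euclidean norm greater than $1$. Each layer has at most $\log^4n$ heavy units.

**Step 1: setting the couplings.** Split $[m]$ into blocks $I_1,\dots,I_k$, each identified with $[r]$. Let $\rho$ be the cyclic shift of $[r]$.

Given a permutation $g$ of $[r]$, let $p_x$ act on each $I_u$ as $g\rho^{x_u}$, and let $q_y$ act on each $I_v$ as $\rho^{y_v}$. Both fix all points outside $[m]$. For $s\in\mathcal F$, put

$$s_{xy}=(s_1p_x,\ s_2q_y,\ s_3,\dots,s_H).$$

Every term of $F(s_{xy})$ depends on at most one $x_u$ and one $y_v$. Hence

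$$F(s_{xy})=F(s_{00})+\hat a\cdot x+\hat b\cdot y+x^\top\hat Jy,\tag{5}$$

where

$$\hat J_{uv}=\sum_{e,e'\in\{0,1\}}(-1)^{e+e'}\sum_{i\in I_u,\,j\in I_v}G_1(i,j)\,B_1^s\big(g\rho^e(i),\rho^{e'}(j)\big).$$

At most $r!/(k^3)!$ permutations agree with a given one in $k^3$ or more places. Greedy selection therefore gives a set $\mathcal C$ of at least $(k^3)!/4$ permutations such that $\operatorname{agr}(g\rho^e,g'\rho^{e'})<k^3$ for all distinct $g,g'\in\mathcal C$ and all $e,e'\in\{0,1\}$.

Fix $s$ and consider the Gaussian vectors $\xi_g=\hat J/(2r)\in\mathbb R^{k^2}$ for $g\in\mathcal C$. Coordinates with different $(u,v)$ use disjoint entries of $G^{in}$. By (R3), each coordinate has variance $1+O(\sqrt{\log n/r})$. Also by (R3), corresponding coordinates for $g\ne g'$ have covariance $O(k^3/r+\sqrt{\log n/r})$.

Apply Lemma 3 with target $J/(2rS)$ and

$$D=k^2,\qquad R=1,\qquad\delta=O(k^{-3}\sqrt{\log n}),\qquad\zeta=\frac1{8krS}.$$

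Its hypotheses hold because $\delta D\to0$ and $D\log(1/\zeta)=O(k^3)=o(\log|\mathcal C|)$. With probability $1-o(1)$, uniformly in $s$, some $g$ therefore gives

$$|\hat J_{uv}-J_{uv}/S|\le\frac1{4kS}\quad\text{for all }u,v.\tag{6}$$

By Markov's inequality, w.h.p. this succeeds for at least half of $\mathcal F$. Condition on such a $G^{in}$ whose entries have magnitude at most $3\sqrt{\log n}$. Discard the other states, and fix a successful $g$ for each remaining $s$. Only $G^{out}$ is still random.

**Step 2: setting the linear terms.** Let $N_\ell$ consist of the heavy units of layer $\ell$, together with $[m]$ if $\ell\le2$. For $i\in N_\ell$, declare the following pairs *allowed*:

- if $\ell=1$ and $i\le m$, the pairs $(i,g(i))$ and $(i,g\rho(i))$ within the block of $i$;
- if $\ell=2$ and $i\le m$, the pairs $(i,i)$ and $(i,\rho(i))$ within the block of $i$;
- otherwise, only $(i,i)$.

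The total number of allowed pairs is $D=4m+O(\log^4n)$, the same for every $s$.

Let $M^{xy}_\ell(i,i')$ be the sum of the terms of $F$ that involve unit $i$ of layer $\ell$, when that unit is matched to $s_\ell(i')$ and the other layers are as in $s_{xy}$. An update of layer $\ell$ maximizes $\sum_iM^{xy}_\ell(i,p(i))$ over permutations $p$ and selects $s_\ell p$.

Let $d_\ell\in\{1,2\}$ be the number of hidden layers adjacent to layer $\ell$. For $e=(\ell,i,i')$, write

$$M_\ell^{00}(i,i')=\mu_{s,e}+\eta\sqrt{d_\ell n}\,\langle G^{out},v_{s,e}\rangle,$$

where $\mu_{s,e}$ and $v_{s,e}$ are now deterministic and $v_{s,e}$ vanishes on the corner.

The corner and the permutation $p_0$ affect $O(m)$ summands, each of size $O(\log n)$. The matrix $U$ contributes at most $\sqrt n$. Bounding the contribution of $A^\circ-A'$ by Cauchy–Schwarz, we obtain

$$\mu_{s,e}=\sqrt{1-\eta^2}\,C_\ell(A',B^s)(i,i')+\begin{cases}O(\sqrt n)&\text{if $i$ is not heavy},\\O(\sqrt n\log^2n)&\text{in all cases}.\end{cases}\tag{7}$$

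*Claim.* Take at most $2D+1$ distinct indices $(s,e)$, among which each unit $(\ell,i)$ occurs at most five times. The Gram matrix of the corresponding $v_{s,e}$ is within $O(n^{-1/4})$ of the identity in operator norm.

To prove this, let $v^\circ_{s,e}$ be supported on the positions incident to $(\ell,i)$. In those positions, let it equal the weights incident to $(\ell,i')$ in $B^s$, divided by $\sqrt{d_\ell n}$.

By (R2) and separation, these vectors have squared norm $1+O(n^{-1/3})$, and distinct vectors at the same unit have inner product $O(n^{-1/4})$. Vectors at different units share at most one coordinate, so their inner product is $O(\log n/n)$. Summing along rows proves the claim for the $v^\circ$.

Each $v_{s,e}-v^\circ_{s,e}$ has $O(m)$ nonzero coordinates, each of size $O(\sqrt{\log n/n})$. The matrix of these differences has Frobenius norm $O(m\sqrt{\log n/n})=O(n^{-1/4})$, because $m\le n^{7/30}$. The claim follows.

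Put $\Lambda=\sqrt n\log^3n$, and assign targets to the allowed entries of $M^{00}$ as follows. The second allowed pair of $i\in I_u$ has target $\Lambda+a_u/(rS)$ in layer 1 and $\Lambda+b_u/(rS)$ in layer 2. Every other allowed pair has target $\Lambda$.

Apply Lemma 3 to the vectors $\xi_s=(\langle G^{out},v_{s,e}\rangle)_{e\text{ allowed}}$, taking $z_s$ to be the value that attains the targets exactly. By (7) and the claim, we may use

$$R=O(\log^4n),\qquad\delta=O(n^{-1/4}),\qquad\zeta=\frac1{16krS\sqrt n}.$$

Then $\delta DR^2=O(n^{-1/60}\log^8n)\to0$, and $D(R^2+\log(1/\zeta))=O(k^8)=o(n^{1/3})$.

Let $\mathcal E'_s$ require in addition that $|\langle G^{out},v_{s,e}\rangle|\le\log n$ for every $e$ that is not allowed. Given any value of $\xi_s$ in its box, the claim shows that each such variable is Gaussian with mean $O(\delta R\sqrt D)=o(1)$ and variance at most $2$. A union bound gives $\Pr(\mathcal E_s'\mid\mathcal E_s)\to1$ uniformly.

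So w.h.p. some $\mathcal E'_s$ occurs. Fix this $s$. Every allowed entry of $M^{00}$ is within $1/(8krS)$ of its target. Since

$$\hat a_u=\sum_{i\in I_u}\big(M_1^{00}(i,g\rho(i))-M_1^{00}(i,g(i))\big),$$

and similarly for $\hat b_u$, we have

$$|\hat a_u-a_u/S|\le\frac1{4kS},\qquad|\hat b_u-b_u/S|\le\frac1{4kS}.\tag{8}$$

**Step 3: solving the LAPs.** W.h.p. all entries of $A$ have magnitude at most $3\sqrt{\log n}$. Then $M_\ell^{xy}=M^{00}_\ell+O(m\log n)$ entrywise, for all $x,y$ at once. Consequently:

1. Allowed entries equal $\Lambda+O(m\log n)$.
2. All other entries are $O(\sqrt n\log^2n)$, by (7), rigidity (a) and $\mathcal E'_s$.
3. Among permutations of $[n]\setminus N_\ell$, the identity is the unique maximizer. Indeed, those entries equal $\sqrt{1-\eta^2}\,C_\ell(A',B^s)+O(\sqrt n)$, while rigidity (b) provides a margin of order $\nu\gg\sqrt n$ per moved point.

Let $p$ be a permutation of $[n]$ that uses a non-allowed pair in exactly $t\ge1$ rows of $N_\ell$. At most $t$ rows of $N_\ell$ are sent outside $N_\ell$, so at most $t$ outside rows are sent into it. Reassigning the latter rows gives a permutation of $[n]\setminus N_\ell$ and changes their total by $O(t\sqrt n\log^2n)$.

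By items 1–3, the value of $p$ minus the value of the current permutation is at most

$$-t\Lambda+O(t\sqrt n\log^2n)+O(m^2\log n).$$

This is negative, since $m^2\le n^{7/15}$. Every optimum therefore uses only allowed pairs on $N_\ell$. It then preserves $N_\ell$ and, by item 3, is the identity elsewhere.

The allowed pairs of each block form a single cycle of length $2r$, which has exactly two perfect matchings. So the optimum is some $p_x$ in layer 1, some $q_y$ in layer 2, and the identity in every other layer.

By (6) and (8), each field of the polynomial (5) is within $(k+1)/(4kS)\le1/(2S)$ of the corresponding field of $E/S$. The latter is an odd multiple of $1/S$. The two fields thus have the same sign, and the former has magnitude at least $1/(2S)$. This proves properties 1 and 2.

**Step 4: the objective value.** A union bound over the $(n!)^H$ states gives $\max_t|\langle G^{out},B^t\rangle|=O(n\nu)$ w.h.p. The contributions of $U$, the corner, $A^\circ-A'$ and the permutations $p_x,q_y$ total $O(n^{3/2})$. By rigidity (c),

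$$F(s_{xy})=\sqrt{1-\eta^2}\,\langle A',B^s\rangle+O(\eta n\nu+n^{3/2})=\big((H-1)h+o(1)\big)n\nu.$$

Lemma 2, applied directly to $(A,B)$ with $h'$ in place of $h$, gives $\max F\ge((H-1)h'-o(1))n\nu$ w.h.p. Property 3 follows. ∎

### A.7 Proof of Theorem 2

For $3j+1\le k$, the system of Lemma 1 has weight at most $2\cdot256^j\le8^k$, so Theorem 1 applies. Order the units of $\Theta_B$ so that the algorithm starts at $s_{x^0y^0}$. By Appendix A.3, it makes at least $2^j$ passes and never leaves the states $s_{xy}$.

For part 1, take $j=\lfloor(k-1)/3\rfloor$, which is at least $n^{1/30}/4$ for large $n$. Property 3 bounds the final value.

For part 2, take $j=\lfloor\log_{256}(1/(4\tau))\rfloor\le(k-1)/4$. Until the run ends, each pass gains at least $1/(4\cdot256^j)\ge\tau$. Finally, $2^j\ge\frac12(4\tau)^{-1/8}$. ∎

### A.8 Proof of Lemma 4

There are finitely many minibatch sequences, so fix one. Let $\Theta\sim\gamma$ contain the weights of both networks. One step is $\Phi(\Theta)=\Theta-\alpha\nabla\mathcal L(\Theta)$, where $\mathcal L$ is the sum of their minibatch losses. It suffices to prove, for any measurable sets $\mathcal N_n$, that

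$$\gamma(\mathcal N_n)\to0\quad\Longrightarrow\quad\gamma(\Phi^{-1}\mathcal N_n)\to0,\tag{9}$$

because (9) can then be applied once per step.

Let dots denote derivatives along a direction $V=(V_\ell)$. In either network, $\dot z_1=V_1x$ and $\ddot z_1=0$. For $\ell\ge2$, with $\sigma,\sigma',\sigma''$ evaluated at $z_{\ell-1}$,

$$\begin{aligned}\dot z_\ell&=n^{-1/2}\big(V_\ell\,\sigma+W_\ell(\sigma'\odot\dot z_{\ell-1})\big),\\ \ddot z_\ell&=n^{-1/2}\big(2V_\ell(\sigma'\odot\dot z_{\ell-1})+W_\ell(\sigma''\odot\dot z_{\ell-1}\odot\dot z_{\ell-1}+\sigma'\odot\ddot z_{\ell-1})\big).\end{aligned}\tag{10}$$

Let $\mathcal K$ be the convex set on which every weight matrix has operator norm at most $3\sqrt n$. Then $\gamma(\mathcal K)\to1$. On $\mathcal K$, for unit $V$, induction in (10) bounds all $\|\dot z_\ell\|$ and $\|\ddot z_\ell\|$ by constants.

Hence $\|\nabla\mathcal L\|\le C_0$ and $\|\nabla^2\mathcal L\|_{op}\le C_0$ on $\mathcal K$, with $C_0$ independent of $n$ and of the minibatch. Put $\alpha_0=1/(2C_0)$. Then $\Phi$ is injective on $\mathcal K$, and there

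$$\log\det D\Phi\ge-\alpha\operatorname{tr}\nabla^2\mathcal L-\alpha^2\|\nabla^2\mathcal L\|_F^2.$$

Now take either $V=\Theta$ or $V\sim\gamma$ independent of $\Theta$. Given the lower layers, each coordinate of each matrix–vector product in (10), including its factor $n^{-1/2}$, is a centered Gaussian. Its variance is the mean square of the coordinates of the vector being multiplied. By Jensen's inequality and induction, every fixed moment of every coordinate of $\dot z_\ell$ and $\ddot z_\ell$ is bounded uniformly in $n$. The same then holds for $\dot{\mathcal L}$ and $\ddot{\mathcal L}$.

The first choice of $V$ shows that $\langle\Theta,\nabla\mathcal L\rangle$ is bounded in probability. For the second choice,

$$\mathbb E_V\ddot{\mathcal L}^2=(\operatorname{tr}\nabla^2\mathcal L)^2+2\|\nabla^2\mathcal L\|_F^2,$$

so these two quantities are also bounded in probability.

By change of variables,

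$$\gamma(\mathcal N_n)\ge\int_{\mathcal K\cap\Phi^{-1}\mathcal N_n}\det D\Phi\cdot\exp\Big(\alpha\langle\Theta,\nabla\mathcal L\rangle-\frac{\alpha^2}2\|\nabla\mathcal L\|^2\Big)\,d\gamma.$$

For every $\epsilon>0$, the integrand is at least a constant $c_\epsilon>0$ on $\mathcal K$, outside a set of measure at most $\epsilon$. Therefore

$$\gamma(\Phi^{-1}\mathcal N_n)\le\gamma(\mathcal K^c)+\epsilon+\gamma(\mathcal N_n)/c_\epsilon,$$

which proves (9). ∎
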